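# The Total Cost of Miscalibration in Bayesian Learning Is Finite

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Players with independent, privately known payoffs play a Bayesian equilibrium of a repeated game. The public forecast of their play need not be calibrated, and it can err by a fixed amount in every period. We prove that its errors have a finite total cost. A player's gap at a given date is what he would gain, at his true payoffs, by deviating from the forecast continuation play. For every product prior and every equilibrium, the sum of his gaps over all dates has an exponential tail and expectation at most $333|S|/(1-\delta)$, where $S$ is the set of action profiles and $\delta$ is his discount factor. The bound is sharp up to an absolute constant, and needs no grain of truth, smoothness or genericity. For myopic players, product priors are the only priors that guarantee a finite sum. If their payoffs also have a density, actual play coincides in all but finitely many periods with exact Nash equilibrium play driven by i.i.d. uniform draws.

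JEL classification numbers: C11, C72, C73, D83

## 1 Introduction

A theory of how players reach Nash equilibrium should say how much disequilibrium occurs on the way. In the model of Jordan (1991, 1995), payoffs are drawn independently at the outset, each player sees only his own, and the game is then repeated forever. The public forecast of play approaches the set of Nash equilibria of the true game. Actual play, however, need not approach the forecast. Turdaliev (1999) showed that with myopic players the forecast fails some calibration test on a set of games of positive Lebesgue measure, although any one test is passed in almost every game. Foster and Young (2001) found a failure of prediction for patient players as well. In these games the forecast never stops giving substantial probability to actions that the true players are not going to take.

Turdaliev asked to what extent such a forecast is accurate. We answer by pricing its errors. Regard the forecast at date $t$ as a strategy profile for the rest of the game. Let $\gamma_{it}$ be the most that player $i$, with his true payoffs, could gain by deviating from it. Payoffs lie in $[0,1]$ and are averaged with discount factor $\delta_i$. Our main result implies that

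$$
E\sum_{t=0}^{\infty}\gamma_{it}\ \le\ \frac{333\,|S|}{1-\delta_i},
$$

where $S$ is the set of action profiles. This holds for every product prior and every Bayesian equilibrium. For all action sets and discount factors, the bound is attained up to an absolute constant. In particular, the expected number of dates at which the forecast is not an $\varepsilon$-equilibrium of the true repeated game is $O(1/\varepsilon)$, uniformly over priors.

An example shows how persistent errors can be cheap. A player has a threshold $\theta$, uniform on $[0,1]$. At date $t$, action 1 pays him $\theta-q_t$ more than action 0, where $q_t$ is determined by the forecast of his opponent's play. Suppose $q_t$ is always the midpoint of the interval of thresholds consistent with the past. If he is myopic, his actions spell out the binary digits of $\theta$. The forecast is always $(1/2,1/2)$, so an inspector who knows $\theta$ refutes it easily. Yet the wrong action costs at most $2^{-t-1}$ at date $t$.

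In general nothing forces uncertainty to be halved. Types are multidimensional, posteriors need not concentrate, and patient players may conceal their payoffs for a long time. What survives is an accounting argument. A costly error reveals coarse information about payoffs, while a cheap error may reveal only fine information. There are at most $k|S|$ bits to reveal at resolution $2^{-k}$, and $\sum_k k2^{-k}$ is finite.

We prove two further results for myopic players. First, independence is necessary: under every other prior there are payoffs and an equilibrium for which the sum of gaps diverges with positive probability. Second, the finite sum carries over from beliefs to behavior. When payoffs have a density, play is a deterministic function of the game. Nevertheless it agrees, outside finitely many periods, with exact Nash equilibrium play driven by i.i.d. uniform draws. Each calibration test, scored against the equilibrium probabilities, obeys the law of the iterated logarithm that it would obey if the players were randomizing.

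Two earlier results give rates for Bayesian learning. Jordan (1992) obtains exponential convergence for myopic players when priors are sufficiently uniform and expectations converge to a regular equilibrium. Sandroni and Smorodinsky (1999) obtain a sharp merging rate of $t^{-1/2}$ under the absolute continuity condition of Kalai and Lehrer (1993). The second approach is unavailable here, because calibration is equivalent to merging (Kalai *et al.* 1999) and calibration fails. We know of no earlier finite bound on the sum of gaps that is uniform over priors, and of no rate for patient players with a continuum of types. For correlated types, Nyarko (1994) proves convergence to correlated equilibrium.

The closest techniques come from learning by demonstration. Dewasurendra (2026) designs a multiscale voting rule whose total loss in imitating an optimizer is bounded by an entropy integral. Cai *et al.* (2026) and Sakaue (2026) give, respectively, efficient and rate-optimal rules for linear objectives. Our Proposition 1 is a Bayesian counterpart of Dewasurendra's bound and involves the same kind of entropy sum. Those papers construct a learner for a sequence of one-shot choices. Here the forecast is dictated by Bayes' rule, and it is evaluated as a strategy for an infinite game, including at histories that the true type would never reach. To handle this we use Hellinger distances between laws of paths, as Foster, Block and Misra (2024) do for imitation learning. For a randomizing expert their bound has a term linear in that distance, whereas in our setting only the squares are known to be summable. Our main step, Lemmas 2 and 3, bounds the gap by squared distances alone.

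Section 2 sets out the model and two known theorems. Section 3 states and proves the results, with two proofs deferred to the appendices. Section 4 discusses their scope.

## 2 Preliminaries

Nature draws the payoff functions once. The players then act simultaneously in periods $1,2,\dots$ and observe all past actions.

There are $n\ge2$ players. Player $i$ has a finite action set $S_i$ with at least two elements and a discount factor $\delta_i\in[0,1)$. He is *myopic* if $\delta_i=0$; we put $0^0=1$. Let $S=\prod_iS_i$. Payoff functions belong to $U=[0,1]^S$, which carries the supremum norm. A game is a point $g=(u_i)_i$ of $G=U^n$, and $N(g)$ is its set of one-shot Nash equilibria. (The unit ball used by Turdaliev is mapped into $U$ by $u\mapsto(1+u)/2$.)

An infinite history is $h=(h_1,h_2,\dots)\in H^\infty=S^{\mathbb N}$. Its first $t$ terms form $h^t$, and $H^*$ is the set of finite histories. *Date $t$* is the moment after $h^t$ has been observed. Indicators are written $I(\cdot)$.

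**Definition 2.1** *A forecast is a profile $e=(e_i)_i$ of behavior strategies $e_i:H^*\to\Delta(S_i)$. We write $e(h^t)$ and $e_{-i}(h^t)$ for the corresponding product distributions.*

Fix a forecast. For $u\in U$, let $V_i(u,h^t)$ be the highest expectation of $(1-\delta_i)\sum_{l\ge0}\delta_i^lu(h_{t+l+1})$ that player $i$ can obtain against $e_{-i}$ after $h^t$. Let $W_i(u,h^t)$ be the expectation he obtains by following $e_i$. The *loss* from action $a$ is

$$
\ell_i(u,h^t,a)=V_i(u,h^t)-\sum_{s:\,s_i=a}e_{-i}(h^t)(s_{-i})\Big[(1-\delta_i)u(s)+\delta_iV_i\big(u,(h^t,s)\big)\Big].
$$

By Bellman's equation, $0\le\ell_i\le1$. As functions of $u$, $V_i$ is 1-Lipschitz and $\ell_i$ is 2-Lipschitz.

**Definition 2.2** *The gap and the total gap of player $i$ are*

$$
\gamma_{it}=V_i(u_i,h^t)-W_i(u_i,h^t),\qquad \Gamma_i=\sum_{t=0}^\infty\gamma_{it}.
$$

Thus the continuation of $e$ after $h^t$ is an $\varepsilon$-Nash equilibrium of the true repeated game exactly when $\gamma_{it}\le\varepsilon$ for all $i$.

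**Definition 2.3** *A Bayesian learning process is a forecast $e$ together with a Borel probability $\phi$ on $G\times H^\infty$ such that, almost surely and for all $t$:*

- *(i) the conditional law of $h_{t+1}$ given $h^t$ is $e(h^t)$;*
- *(ii) $\ell_i(u_i,h^t,h_{i,t+1})=0$ for every $i$;*
- *(iii) for every $i$ with $\delta_i>0$, the conditional law of $h_{-i,t+1}$ given $(u_i,h^t,h_{i,t+1})$ is $e_{-i}(h^t)$.*

With myopic players, this includes every sophisticated Bayesian learning process in the sense of Turdaliev (1999, Definition 2.4). It also includes equilibria with patient players, as we now explain.

Let each player have a standard Borel type space $\Theta_i$ and a measurable payoff map $\Theta_i\to U$. Let $\mu$ be a common prior on $\prod_i\Theta_i$. A *Bayesian equilibrium* is a profile of measurable strategies $f_i:\Theta_i\times H^*\to\Delta(S_i)$ with the following properties. If $\delta_i>0$, almost every type of player $i$ maximizes his expected discounted payoff. If $\delta_i=0$, his action at each date almost surely maximizes his expected next-period payoff given $(\theta_i,h^t)$.

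**Lemma 1** *If $\mu$ is a product measure, every Bayesian equilibrium induces a Bayesian learning process. Here $\phi$ is the law of $(g,h)$, and $e_i$ is the posterior average of $f_i$ over player $i$'s types.*

The proof is in Appendix A.

The next quantity measures how much there is to learn about a player.

**Definition 2.4** *Let $M_{ik}$ be the least number of Borel sets of diameter at most $2^{-k}$ that partition the support of the law of $u_i$. Put*

$$
d_i=\sum_{k\ge1}2^{-k-1}\log_2M_{ik}.
$$

Since $M_{ik}\le2^{k|S|}$, we always have $d_i\le|S|$. If the support lies in an affine space of dimension $m$, the usual volume bound gives $M_{ik}\le(1+2^{k+2})^m$, and so $d_i\le5m/2$.

**Definition 2.5** (Dawid 1982; Kalai *et al.* 1999) *A calibration test $(C,D)$ assigns to each finite history a number $C(h^t)\in\{0,1\}$ and an event $D(h^t)\subset S$. Its score after $T$ periods is*

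$$
\sum_{t<T}C(h^t)\big[I(h_{t+1}\in D(h^t))-e(h^t)(D(h^t))\big].
$$

*The test is passed along $h$ if $\sum_{t<T}C(h^t)$ stays bounded or the score divided by this number tends to zero.*

The following two theorems are used only in Proposition 4.

**Theorem 1** (Harsanyi 1973; van Damme 1991, Sections 2.5–2.6) *For Lebesgue-almost every $g$, every $\sigma\in N(g)$ has two properties.*

- *(a) Each pure best response of player $i$ to $\sigma_{-i}$ has positive probability under $\sigma_i$.*
- *(b) There are actions $a_i^*$ with $\sigma_i(a_i^*)>0$ such that the following map from $\prod_i\mathbb R^{S_i}$ to itself has a nonsingular Jacobian at $\sigma$:*

$$
F_{ia}(x)=x_i(a)\big[u_i(a,x_{-i})-u_i(a_i^*,x_{-i})\big]\quad(a\ne a_i^*),\qquad F_{ia_i^*}(x)=\sum_ax_i(a)-1.
$$

**Theorem 2** (Stout 1970; Freedman 1975) *Let $X_T$ be a martingale with uniformly bounded increments, and let $v_T$ be the sum of their conditional variances up to $T$. Almost surely, either $v_T$ is bounded and $X_T$ converges, or $v_T\to\infty$ and $X_T/\sqrt{2v_T\ln\ln v_T}$ has upper limit $1$ and lower limit $-1$.*

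We also record two standard facts. The first is the performance difference identity (see Kakade and Langford 2002). Let $v$ be a random element of $U$. Suppose that for every $\tau\ge t$, the law of $h_{-i,\tau+1}$ given $(v,h^\tau,h_{i,\tau+1})$ is $e_{-i}(h^\tau)$. Taking expectations in the definition of $\ell_i$ and telescoping gives

$$
E\sum_{l\ge0}\delta_i^l\,\ell_i(v,h^{t+l},h_{i,t+l+1})
=E\Big[V_i(v,h^t)-(1-\delta_i)\sum_{l\ge0}\delta_i^l\,v(h_{t+l+1})\Big].\tag{1}
$$

In particular, $\gamma_{it}$ is the expected discounted sum of losses when $u_i$ is held fixed and play after $h^t$ is generated by $e$. Hence

$$
\gamma_{it}\ge\sum_ae_i(h^t)(a)\,\ell_i(u_i,h^t,a),\quad\text{with equality if }\delta_i=0.\tag{2}
$$

The second is a form of Hölder's inequality. Let $Y_k\ge0$ satisfy $E\exp Y_k\le c_k$. Let $w_k\ge0$ sum to one, with $\sum_kw_k\ln c_k<\infty$. Convexity of the exponential, applied to $Y_k-\ln c_k$, gives

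$$
E\exp\Big(\sum_kw_kY_k\Big)\le\prod_kc_k^{w_k}.\tag{3}
$$

## 3 Results

Fix a Bayesian learning process and a player $i$. In proofs we drop $i$ from $\delta_i$, $\ell_i$ and $M_{ik}$.

Let $P$ be the law of $h$. For a Borel set $A\subset U$ with $\pi(A)=\phi(u_i\in A)>0$, let $P_A$ be the law of $h$ given $u_i\in A$, with expectation $E_A$. Since $P\ge\pi(A)P_A$,

$$
Z_t^A:=\frac{P(h^t)}{P_A(h^t)}\ \ge\ \pi(A)\qquad P_A\text{-almost surely}.\tag{4}
$$

For each $k\ge1$, fix a partition as in Definition 2.4, and let $A_k$ be the cell containing $u_i$. Let $A_0$ be the whole support. Almost surely, $\pi(A_k)>0$ and $P_{A_k}(h^t)>0$ for all $k$ and $t$.

We begin with myopic players, for whom the argument is short.

**Proposition 1** *If $\delta_i=0$, then $E\exp\Gamma_i\le8^{|S|}$.*

*Proof.* For a cell $A$, let $q_t^A$ be the probability that $e(h^t)$ assigns to the set $\{s:P_A(s\mid h^t)=0\}$. Then

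$$
E_A[Z_{t+1}^A\mid h^t]=(1-q_t^A)Z_t^A.
$$

So $Z_T^A\exp(\sum_{t<T}q_t^A)$ is a $P_A$-supermartingale starting at 1. By (4) and monotone convergence, $\pi(A)E_A\exp(\sum_tq_t^A)\le1$. Summing over the cells of level $k$, we find that $Y_k=\sum_tq_t^{A_k}$ satisfies $E\exp Y_k\le M_k$.

If $\ell(u_i,h^t,a)>2^{1-k}$, then $a$ has positive loss for every payoff function in $A_k$. By Definition 2.3(ii), $P_{A_k}(\cdot\mid h^t)$ gives it probability zero. The forecast probability of all such actions is therefore at most $q_t^{A_k}$.

Every $x\in[0,1]$ satisfies $x\le\sum_{k\ge2}2^{1-k}I(x>2^{1-k})$. Thus (2) gives $\Gamma_i\le\sum_{k\ge2}2^{1-k}Y_k$. Now apply (3), using $M_k\le2^{k|S|}$ and $\sum_{k\ge2}k2^{1-k}=3$. ■

This argument does not suffice for a patient player. His gap adds up losses along paths generated by the forecast. After one small error such a path may be impossible for his true type, and further errors can accumulate along it. Our main result shows that patience nevertheless costs only one factor of the effective horizon.

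**Theorem 3** *In every Bayesian learning process, and in particular in every Bayesian equilibrium with independent types,*

$$
E\exp\Big(\frac{(1-\delta_i)\,\Gamma_i}{480}\Big)\ \le\ 2^{d_i}\ \le\ 2^{|S|}\qquad\text{for every }i.
$$

*Consequently $\Gamma_i<\infty$ almost surely, and $E\,\Gamma_i\le333\,d_i/(1-\delta_i)$.*

The proof uses three lemmas. We first replace discounting by a random horizon. Let $\Omega=\bigcup_{m\ge1}S^m$. Given $u\in U$ and a history $h^t$ with $P_A(h^t)>0$, define for $w\in S^m$

$$
\bar P_A(w)=(1-\delta)\delta^{m-1}P_A(w\mid h^t),\qquad
L(w)=\sum_{l=0}^{m-1}\ell(u,h^{t+l},h_{i,t+l+1}),
$$

where $h^{t+m}=(h^t,w)$. Thus $\bar P_A$ is the law of the continuation path, cut at an independent length $m$ with $\Pr(m>l)=\delta^l$. Write $\bar E_A$ for its expectation.

The first lemma says that imitating nearby types is cheap, however much has already been lost.

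**Lemma 2** *If $u\in A$ and $A$ has diameter at most $\varepsilon$, then*

$$
\bar E_A(L-x)^+\le2\varepsilon\,\bar P_A(L>x)\qquad\text{for all }x\ge0.
$$

*Proof.* Write $\ell_\tau=\ell(u,h^\tau,h_{i,\tau+1})$. We claim that for every history $h^\tau$ and next action $a$ that jointly have positive $P_A$-probability,

$$
E_A\Big[\sum_{l\ge0}\delta^l\ell_{\tau+l}\ \Big|\ h^\tau,\ h_{i,\tau+1}=a\Big]\le2\varepsilon.\tag{5}
$$

If $\delta=0$, then $a$ has zero loss for some member of $A$, and (5) follows because $\ell$ is 2-Lipschitz. If $\delta>0$, condition $\phi$ on $u_i\in A$, on $h^\tau$ and on $h_{i,\tau+1}=a$. By Definition 2.3(iii), identity (1) applies at date $\tau$ under this conditional law, both to the constant $v=u$ and to the random $v=u_i$. For $v=u_i$ its left side is zero, by Definition 2.3(ii). The two right sides differ by at most $2\varepsilon$. This proves (5).

Let $B_l$ be the event that $l$ is the first index with $\ell_t+\dots+\ell_{t+l}>x$. It is determined by $(h^{t+l},h_{i,t+l+1})$. The event $\{L>x\}$ is the disjoint union of the events $B_l\cap\{m>l\}$, and on the $l$th of these,

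$$
L-x\le\sum_{j\ge l}\ell_{t+j}\,I(m>j).
$$

Using the independence of $m$ and then (5), we obtain

$$
\begin{aligned}
\bar E_A(L-x)^+&\le\sum_{l\ge0}\delta^l\,E_A\Big[I(B_l)\sum_{j\ge l}\delta^{j-l}\ell_{t+j}\ \Big|\ h^t\Big]\\
&\le2\varepsilon\sum_{l\ge0}\delta^lP_A(B_l\mid h^t)=2\varepsilon\,\bar P_A(L>x).\qquad\blacksquare
\end{aligned}
$$

The second lemma combines these inequalities across all resolutions, in the spirit of chaining (Dudley 1967). Its bound has no additive remainder, which is what allows it to be summed over infinitely many dates.

**Lemma 3** *Let $P_0,P_1,\dots$ be probabilities on a countable set $\Omega$, with expectations $E_0,E_1,\dots$. Let $L:\Omega\to[0,\infty)$ and $r_k=2^{1-k}$. Suppose that $E_k(L-x)^+\le r_kP_k(L>x)$ for all $k\ge0$ and $x\ge0$. Then*

$$
E_0L\le120\sum_{k\ge1}r_k\eta_k^2,\qquad\text{where }\ \eta_k^2=\sum_{w}\Big(\sqrt{P_0(w)}-\sqrt{P_k(w)}\Big)^2.
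$$

*Proof.* Put $x_k=32r_k$ and $p_k=P_0(L>x_k)$. By Markov's inequality and the hypothesis,

$$
P_k(L>x_k)\le\frac{E_k(L-x_{k+1})^+}{x_k-x_{k+1}}\le\frac1{16}P_k(L>x_{k+1}).
$$

The triangle inequality in $\ell^2$ gives $|\sqrt{P_0(B)}-\sqrt{P_k(B)}|\le\eta_k$ for every event $B$. Applying it to both events in the last display,

$$
\sqrt{p_k}\le\eta_k+\tfrac14\big(\sqrt{p_{k+1}}+\eta_k\big).
$$

Set $y_k=\sqrt{r_kp_k}$ and $z_k=\sqrt{r_k}\,\eta_k$ for $k\ge0$. Then

$$
y_k\le\tfrac54z_k+\tfrac{\sqrt2}{4}y_{k+1}.
$$

Both sequences are square summable, since $\sum_k r_k<\infty$. Taking $\ell^2$ norms and rearranging gives $\|y\|_2\le5\|z\|_2/(4-\sqrt2)$. Finally,

$$
E_0L=E_0(L-x_0)^++\int_0^{x_0}P_0(L>x)\,dx
\le r_0p_0+\sum_{k\ge1}(x_{k-1}-x_k)p_k\le32\|y\|_2^2.
$$

The result follows because $z_0=0$ and $800/(4-\sqrt2)^2<120$. ■

The third lemma bounds the sum of the squared distances over time. Put

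$$
b_m^A(h^t)=1-\sum_{w\in S^m}\sqrt{P(w\mid h^t)P_A(w\mid h^t)},\qquad
b^A(h^t)=\sum_{m\ge1}(1-\delta)\delta^{m-1}b_m^A(h^t).
$$

These numbers lie in $[0,1]$.

**Lemma 4** *For every $k\ge1$,*

$$
E\exp\Big((1-\delta)\sum_{t\ge0}b^{A_k}(h^t)\Big)\le\sqrt{M_k}.
$$

*Proof.* Fix a cell $A$ with $\pi(A)>0$. By the definition of $Z^A$,

$$
E_A\Big[\sqrt{Z_{t+m}^A}\ \Big|\ h^t\Big]=\big(1-b_m^A(h^t)\big)\sqrt{Z_t^A}.
$$

Hence, for $0\le r<m$, the sequence

$$
\sqrt{Z^A_{r+Jm}}\ \exp\Big(\sum_{j=0}^{J-1}b_m^A(h^{r+jm})\Big),\qquad J=0,1,\dots,
$$

is a $P_A$-supermartingale. Its initial expectation is at most 1, by Cauchy–Schwarz. By (4), the sum $Y_{m,r}=\sum_{j\ge0}b_m^A(h^{r+jm})$ therefore satisfies $E_A\exp Y_{m,r}\le\pi(A)^{-1/2}$. Now

$$
(1-\delta)\sum_{t\ge0}b^A(h^t)=\sum_{m\ge1}\sum_{r=0}^{m-1}(1-\delta)^2\delta^{m-1}\,Y_{m,r},
$$

and the weights on the right sum to one. By (3), the exponential of the left side has $P_A$-expectation at most $\pi(A)^{-1/2}$. Multiply by $\pi(A)$ and sum over the cells. The total is at most $\sum_A\sqrt{\pi(A)}\le\sqrt{M_k}$. ■

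*Proof of Theorem 3.* Fix a realization $(u_i,h^t)$ at which all the laws $\bar P_{A_k}$ are defined. Form $L$ with $u$ equal to this realization of $u_i$. By Lemma 2, the laws $P_k=\bar P_{A_k}$ satisfy the hypothesis of Lemma 3.

Since $P_{A_0}=P$, we have $\eta_k^2=2b^{A_k}(h^t)$. By Definition 2.3(i), $P(\cdot\mid h^t)$ is the law of play generated by $e$, so (1) gives $E_0L=\gamma_{it}$. Therefore, almost surely and for all $t$,

$$
\gamma_{it}\le480\sum_{k\ge1}2^{-k}\,b^{A_k}(h^t).
$$

Sum over $t$ and multiply by $(1-\delta)/480$. Lemma 4 and (3), with $w_k=2^{-k}$, give

$$
E\exp\Big(\frac{(1-\delta)\Gamma_i}{480}\Big)\le\prod_{k\ge1}M_k^{2^{-k-1}}=2^{d_i}.
$$

The bound on $E\,\Gamma_i$ follows from Jensen's inequality and $480\ln2<333$. ■

**Corollary 1**

- *(a) The expected number of dates at which the continuation of $e$ is not an $\varepsilon$-Nash equilibrium of the true repeated game is at most $(333/\varepsilon)\sum_id_i/(1-\delta_i)$.*
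- *(b) Suppose the game is actually drawn from a distribution, possibly correlated, whose relative entropy with respect to the prior is $K$. If the law of play given the game is unchanged, the expectation of $\Gamma_i$ is at most $480(d_i\ln2+K)/(1-\delta_i)$.*

*Proof.* Each date counted in (a) adds more than $\varepsilon$ to $\sum_i\Gamma_i$. For (b), the actual law $\phi'$ of $(g,h)$ has relative entropy $K$ with respect to $\phi$. Apply the entropy inequality $E_{\phi'}X\le K+\ln E_\phi\exp X$ to $X=(1-\delta_i)\Gamma_i/480$. ■

Turdaliev's negative result uses a test chosen with knowledge of the game. Once each forecast error is weighted by the loss at stake, even such tests have bounded scores.

**Corollary 2** *Almost surely, for all calibration tests $(C,D)$ and all $T$ simultaneously,*

$$
\Big|\sum_{t<T}C(h^t)\sum_{s\in D(h^t)}\ell_i(u_i,h^t,s_i)\big[I(h_{t+1}=s)-e(h^t)(s)\big]\Big|\le\Gamma_i<\infty.
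$$

*Proof.* The indicator terms vanish by Definition 2.3(ii). The remaining terms are bounded by (2). ■

Neither the order of the bound in Theorem 3 nor the summability can be improved.

**Proposition 2** *Fix any action sets and discount factors.*

- *(a) There are a product prior and a Bayesian equilibrium with $\Gamma_1\ge|S|/(13(1-\delta_1))$ almost surely.*
- *(b) For every probability distribution $(p_t)_{t\ge0}$, there are a product prior and a Bayesian equilibrium in which, with probability at least $1/2$, $\gamma_{1t}\ge p_t/2$ for all $t$.*

*Proof.* In both examples the opponents of player 1 have zero payoffs and follow a fixed schedule. Write $\delta=\delta_1$.

(a) Label $2J$ actions of player 1 as $(j,x)$, where $1\le j\le J=\lfloor|S_1|/2\rfloor$ and $x\in\{0,1\}$. His type is a family of independent fair bits $\beta(j,s_{-1})$. Action $(j,x)$ pays $I(x=\beta(j,s_{-1}))$ against $s_{-1}$, and any remaining action pays zero. The number $B$ of bits satisfies $B\ge2$ and $B\ge|S|/3$, so $B-1\ge|S|/6$.

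Give each pair $(j,s_{-1})$ its own phase of $\lambda$ consecutive periods, and let the last phase continue forever. During its phase the opponents play $s_{-1}$ and player 1 plays $(j,\beta(j,s_{-1}))$. He earns 1 in every period, so this is an equilibrium.

Number the phases $p=0,\dots,B-1$. Let $p\ge1$ and $0\le r<\lambda$. At date $t=p\lambda-r$ the forecast still treats the bit of phase $p$ as a fair coin. Hence $\gamma_{1t}\ge\delta^r(1-\delta^\lambda)/2$. Summing over these distinct dates gives

$$
\Gamma_1\ge\frac{(B-1)(1-\delta^\lambda)^2}{2(1-\delta)}.
$$

Take $\lambda$ so large that $(1-\delta^\lambda)^2\ge12/13$.

(b) Player 1 has two equally likely types. The first earns 1 from action 0 and nothing otherwise, and always plays 0. The second has zero payoffs. He plays 0 until a random date with law $(p_t)$, and plays 1 thereafter. Along the first type's path, the forecast at date $t$ gives probability at least $p_t/2$ to an immediate and permanent switch. Such a switch would cost that type his entire payoff. ■

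We next show that independence is necessary. For myopic players the gap is defined under any prior: take $e_i(h^t)$ to be the conditional law of $h_{i,t+1}$ given $h^t$.

**Proposition 3** *Let all players be myopic, and fix the type spaces and the prior $\mu$. The total gaps are almost surely finite for all payoff maps and all Bayesian equilibria if and only if $\mu$ is a product measure.*

*More precisely, suppose $\mu$ is not a product, and let $\varepsilon_t\in(0,1/4]$ be any square summable sequence. Then there are payoff maps, a Bayesian equilibrium and a player $i$ such that $\liminf_t\gamma_{it}/\varepsilon_t>0$ with positive probability.*

The proof is in Appendix B.

Finally we turn to actual play. Put $\|x-y\|=\sum_i\sum_a|x_i(a)-y_i(a)|$ for mixed profiles. Let $\sigma_t$ be the point of $N(g)$ nearest to $e(h^t)$, with ties broken lexicographically. Order each $S_i$. A mixed action $x_i$ divides $[0,1)$ into consecutive half-open intervals $J(x_i,a)$ of lengths $x_i(a)$. To play $x_i$ *with the draw* $\xi$ is to choose the action whose interval contains $\xi$.

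**Proposition 4** *Consider a Bayesian learning process with myopic players in which the law of $g$ is absolutely continuous with respect to Lebesgue measure.*

- *(a) Almost surely, $\sum_t\|e(h^t)-\sigma_t\|<\infty$.*
- *(b) On an extension of the probability space there are draws $\xi_1,\xi_2,\dots$ with the following properties. Each $\xi_{t+1}$ is uniform on $[0,1)^n$ and independent of $(h^t,\xi_1,\dots,\xi_t)$. Almost surely, for all but finitely many $t$ and for every $i$, the action $h_{i,t+1}$ is the result of playing $\sigma_{it}$ with the draw $\xi_{i,t+1}$.*
- *(c) For each calibration test $(C,D)$, the conclusion of Theorem 2 holds for*

$$
X_T=\sum_{t<T}C(h^t)\big[I(h_{t+1}\in D(h^t))-\rho_t\big],\qquad
v_T=\sum_{t<T}C(h^t)\rho_t(1-\rho_t),
$$

*where $\rho_t=\sigma_t(D(h^t))$ is the equilibrium probability of the checked event.*

*Proof.* Almost surely $g$ has the properties in Theorem 1.

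(a) For a mixed profile $x$, let $\ell_i(a,x)$ be the one-shot loss from $a$ against $x_{-i}$, and let $\gamma_i(x)=\sum_ax_i(a)\ell_i(a,x)$. Fix $\sigma\in N(g)$ and the corresponding map $F$. Since $F(\sigma)=0$ and the Jacobian is nonsingular, $\|x-\sigma\|$ is at most a constant times $\|F(x)\|$ near $\sigma$. For mixed profiles near $\sigma$, we have $F_{ia_i^*}(x)=0$ and, for $a\ne a_i^*$,

$$
|F_{ia}(x)|=x_i(a)\,|\ell_i(a_i^*,x)-\ell_i(a,x)|\le\Big(1+\frac1{x_i(a_i^*)}\Big)\gamma_i(x).
$$

So near $\sigma$ the distance $\|x-\sigma\|$ is at most a constant times $\sum_i\gamma_i(x)$. In particular the equilibria are isolated, and hence finite in number. Outside small open neighborhoods of them, $\sum_i\gamma_i$ has a positive minimum by compactness. Thus there is $K(g)<\infty$ with

$$
\|e(h^t)-\sigma_t\|\le K(g)\sum_i\gamma_{it}\qquad\text{for all }t.
$$

Proposition 1 now gives (a).

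(b) Let $\zeta_{it}$ be i.i.d. uniform on $[0,1)$ and independent of $(g,h)$. Let $\xi_{i,t+1}$ be the point at relative position $\zeta_{i,t+1}$ in the interval $J(e_i(h^t),h_{i,t+1})$. Given $h^t$ and the earlier $\zeta$'s, the profile $h_{t+1}$ has the product law $e(h^t)$. So $\xi_{t+1}$ is conditionally uniform on $[0,1)^n$, as required.

By Theorem 1(a) and the finiteness of $N(g)$, there is $c(g)>0$ with this property: if $x$ is within $c(g)$ of $N(g)$, every best response $a$ to $x_{-i}$ has $x_i(a)\ge c(g)$. Hence, for all large $t$, the interval $J(e_i(h^t),h_{i,t+1})$ has length at least $c(g)$. Each of its endpoints is within $\|e(h^t)-\sigma_t\|$ of the corresponding endpoint of $J(\sigma_{it},h_{i,t+1})$. For these $t$,

$$
\Pr\big(\xi_{i,t+1}\notin J(\sigma_{it},h_{i,t+1})\ \big|\ g,h\big)\le\frac{2\|e(h^t)-\sigma_t\|}{c(g)}.
$$

Apply (a) and the Borel–Cantelli lemma conditionally on $(g,h)$.

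(c) Replace $\rho_t$ by $e(h^t)(D(h^t))$. Then $X_T$ becomes a martingale with bounded increments, and $v_T$ becomes the sum of their conditional variances. By (a), the replacement changes each of $X_T$ and $v_T$ by the partial sums of an absolutely convergent series. Such changes preserve the conclusion of Theorem 2. ■

## 4 Conclusions

Bayesian learning can fail to produce accurate predictions, and our results leave that failure in place. They show that its total cost is finite, and that the worst case over product priors and equilibria is of order exactly $|S|/(1-\delta_i)$. The forecast need not merge with the play of the true type. It does merge with the play of each cell of nearby types, and optimality turns this into a summable bound on the gap. When time is measured in units of the effective horizon $1/(1-\delta_i)$, the bound does not deteriorate as players become patient.

Proposition 4 also explains how Turdaliev's positive and negative results fit together. For almost every game, myopic play is deterministic (Jordan 1997, Theorem 1). Outside finitely many periods, it is also exact equilibrium play with uniform draws. The draws are independent of the public past, but in general they are not independent of the game. The players' payoffs serve as their randomizing devices, so an inspector who knows the payoffs exactly can foresee the outcomes.

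Two questions remain. The examples in Propositions 2 and 3 use indifferent types, and we have not determined the worst case for a particular smooth prior such as the uniform one. Proposition 4 relies on the generic regularity of one-shot equilibria. We do not know whether, for patient players, the distances from the forecast to exact equilibria of the repeated game are also summable.

## Appendix A

**Proof of Lemma 1.** Write $\mu=\prod_i\mu_i$. For every finite history put

$$
r_i(\theta_i,h^t)=\prod_{\tau<t}f_i(\theta_i,h^\tau)(h_{i,\tau+1}),\qquad R_i(h^t)=\int r_i(\theta_i,h^t)\,d\mu_i.
$$

If $R_i(h^t)>0$, define

$$
e_i(h^t)(a)=\frac1{R_i(h^t)}\int r_i(\theta_i,h^t)\,f_i(\theta_i,h^t)(a)\,d\mu_i.
$$

Otherwise define $e_i(h^t)$ arbitrarily. By induction, $R_i(h^t)=\prod_{\tau<t}e_i(h^\tau)(h_{i,\tau+1})$ for every history.

Given all types, $h^t$ has probability $\prod_jr_j(\theta_j,h^t)$. By independence, its probability given $\theta_i$ alone is

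$$
r_i(\theta_i,h^t)\prod_{j\ne i}R_j(h^t).
$$

This formula remains valid if player $i$ changes his strategy. Every type of player $i$ therefore faces the behavior strategies $e_{-i}$. This gives condition (iii) of Definition 2.3, and integration over $\theta_i$ gives (i).

For a myopic player, (ii) is now the equilibrium condition. If $\delta_i>0$, almost every type earns $V_i(u_i,h^0)$. The right side of (1), with $v=u_i$ and $t=0$, is then zero. The losses on the left are nonnegative and have positive weights, so each vanishes almost surely. ■

## Appendix B

**Proof of Proposition 3.** If $\mu$ is a product, apply Lemma 1 and Proposition 1. For the converse it suffices to prove the last assertion, since a square summable sequence need not be summable.

Suppose $\mu$ is not a product. Then there are indicators $X_j$, each a measurable function of $\theta_j$, that are not mutually independent. Choose a minimal set $J$ of players whose indicators are dependent, and relabel so that $1,2\in J$. Let $Y=(X_j)_{j\in J\setminus\{1,2\}}$, which may be the empty vector.

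By minimality, the coordinates of $Y$ are independent, and each of $X_1,X_2$ is independent of $Y$. So there must be a value $y$ of positive probability given which $X_1$ and $X_2$ are dependent. Put

$$
\alpha=\mu(X_2=1\mid Y=y),\qquad \rho(\theta_1)=\mu(X_2=1\mid\theta_1,\,Y=y).
$$

Given $Y=y$, the variable $\rho$ has mean $\alpha\in(0,1)$ and is not almost surely constant. Choose $\beta\in(\alpha,1)$ such that the event $B=\{Y=y,\ \rho(\theta_1)\ge\beta\}$ has positive probability.

Label two actions of each player 0 and 1. All payoffs are zero, except for the types of player 1 with $\rho\ge\beta$. For these types action 0 pays $I(s_2=1)$, action 1 pays $1/2$, and other actions pay zero.

The strategies are as follows. Player 1 and the players outside $J$ always play 0. Each $j\in J\setminus\{1,2\}$ always plays $X_j$. Player 2 plays 1 in the first period, and continues to do so if that period reveals $Y\ne y$. Otherwise, at each date $t\ge1$, he plays 1 with probability

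$$
\tfrac12+\varepsilon_t(X_2-\beta_t)
$$

and plays 0 with the remaining probability. Here

$$
\beta_t=\frac{\Lambda_t\beta}{\Lambda_t\beta+1-\beta},
$$

and $\Lambda_t$ is the likelihood ratio of $X_2=1$ to $X_2=0$ based on his actions in periods $2,\dots,t$. Starting from $\Lambda_1=1$, these formulas define $\beta_t$ recursively as a function of the public history.

After $Y=y$ is revealed, a type of player 1 with $\rho\ge\beta$ gives $X_2=1$ posterior probability at least $\beta_t$. He therefore expects $s_2=1$ with probability at least $1/2$, and action 0 is optimal. It is also optimal in the first period and when $Y\ne y$. All other types are indifferent, so the profile is a Bayesian equilibrium.

After $Y=y$, the public posterior of $X_2=1$ is $\alpha_t=\Lambda_t\alpha/(\Lambda_t\alpha+1-\alpha)$. The forecast probability of $s_2=1$ is then $\tfrac12-\varepsilon_t(\beta_t-\alpha_t)$. Thus, on $B$,

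$$
\gamma_{1t}=\varepsilon_t(\beta_t-\alpha_t)\qquad(t\ge1).
$$

It remains to show that $\beta_t-\alpha_t$ has a positive limit. The two probabilities that player 2 may use at date $t$ lie in $[1/4,3/4]$ and differ by $\varepsilon_t$. So the increment of $\ln\Lambda_t$ is at most $4\varepsilon_t$ in absolute value. Given $X_2$ and $h^t$, its mean is, up to sign, a relative entropy between the two Bernoulli laws. This is at most the corresponding chi-squared divergence, and hence at most $16\varepsilon_t^2/3$.

Therefore $\ln\Lambda_t$ is the sum of an $L^2$-bounded martingale and the partial sums of an absolutely convergent series. It follows that $\Lambda_t$ converges almost surely to a limit in $(0,\infty)$. Since $\beta>\alpha$, the limit of $\beta_t-\alpha_t$ is positive. ■
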